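\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}\ }

\title{Optimal Searching of $s$ Defects in $O(\sqrt{\log\log s})$ Stages for Every Fixed $s$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing one has to find at most $s$ defective elements of $[t]=\{1,\dots,t\}$ by asking whether chosen subsets contain a defect. We consider deterministic multistage strategies with noiseless tests and count tests in the worst case. For every fixed $s\ge2$ we give a strategy with the asymptotically optimal number $s\log_2t\,(1+o(1))$ of tests, $t\to\infty$, and at most $C\sqrt{\log_2\log_2 4s}$ stages, where $C$ is an absolute constant. For fixed $s$, pool membership and the final answer are computable in time polynomial in $\log t$.
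\end{abstract}

\section{Introduction}

An unknown set of at most $s$ elements of $[t]$ is defective. A test is a subset (pool) of $[t]$, and it is positive exactly when it contains a defect. A $p$-stage strategy performs $p$ batches of parallel tests, each chosen with knowledge of the earlier outcomes, and must always identify the defective set. Let $N_p(t,s)$ be the least worst-case number of tests of such a strategy. For fixed $s$, counting the possible answers gives $N_p(t,s)\ge s\log_2t\,(1+o(1))$. Repeated binary search attains this bound, but with a number of stages that grows with $t$. We ask how few stages are enough.

\subsection{Previous results}

A general reference is \cite{DH}. One stage needs $\Omega(s^2\log t/\log s)$ tests \cite{DR}. Two stages need only $O(s\log t)$ tests \cite{R,BGV}, and the coefficient of $\log_2t$ can be made $(e\ln2+o(1))s$ as $s\to\infty$ \cite{DVPS14}.

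D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} proposed to colour the hypergraph of sets consistent with the outcomes. They obtained an explicit $4$-stage strategy for $s=2$ with $2\log_2t\,(1+o(1))$ tests. For general $s$ they used $2s-1$ stages and $(2s-1)\log_2t\,(1+o(1))$ tests \cite{DVPS2}. Vorobyev reached the counting bound by random coding, with two stages for $s=2$ \cite{V19} and five stages for $s=3$ \cite{V20}. The case $s>3$ is posed as an open problem in \cite{V20}, and we know of no published solution. If a small probability of failure is allowed, two randomized stages suffice for every fixed $s$ \cite{DS}.

\subsection{Summary of the results}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for every fixed $s\ge2$ and $p\ge C\sqrt{\log_2\log_24s}$,
$$N_p(t,s)=s\log_2t\,(1+o(1)),\qquad t\to\infty .$$
Moreover, the strategy can be chosen so that membership of an element in a pool, and the final answer, are computed from the outcomes in time polynomial in $\log t$ (for fixed $s$).
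\end{theorem}

The constant $C$ is large, so for $s=2,3$ the strategies cited above use fewer stages. The term $o(1)$ is not uniform in $s$. We do not decide whether an absolute number of stages suffices.

Section~\ref{Pre} contains notation and two standard lemmas. Section~\ref{Hyp} shows that a colouring need not separate the defects: it is enough that every unseparated defect saves us a small fraction $\sigma$ of $\log_2t$ tests. The search can then be completed in $O(\log\log(4/\sigma))$ stages. Section~\ref{Iso} builds, without wasting tests, positive pools that are very unlikely to contain two defects. Direct parallel splitting multiplies the exponent of this probability by a constant. Our main step multiplies it by a factor of order $b$ in $O(1)$ stages, for any large $b$, by simulating parity tests. The price is $\sigma=2^{-O(b)}$. Section~\ref{Opt} combines the parts into $O(\log b+\log\log 4s/\log b)$ stages and chooses $b$.

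Layers and colourings are taken from \cite{DVPS}. Lemma~\ref{key} is essentially the two-defect argument of \cite{V20}; we use it for key agreement in the sense of \cite{M}. Sums are computed by Chaum's dining cryptographers protocol \cite{Ch}.

\section{Preliminaries}\label{Pre}

Logarithms are binary and $h$ is the binary entropy. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute positive constants, which may change from line to line. The symbols $o(\cdot)$, $O_s(\cdot)$ and $\poly$ refer to a length tending to infinity, with $s$ and all other parameters fixed.

Elements are binary strings of $\ell$ \emph{digits}. One test tells whether there are any defects, so we assume there are. The defective set is then the set of entries of a tuple $\ba=(a_1,\dots,a_s)$, with repetitions allowed. We denote by $F$ the set of tuples consistent with the outcomes; these are the ordered hyperedges of \cite{DVPS}.

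\emph{Classes} are disjoint sets that are known to contain a defect each and all defects together. We write $j$ for their number and put $m=s-j$. A class is \emph{single} if it contains one defect and \emph{multiple} otherwise. At most $m$ classes are multiple, and any $m$ or fewer classes contain at most $2m$ defects. To \emph{read} a $\lambda$-bit function on a class is to test, for each bit, the elements of the class where that bit is $1$. On a single class this gives the value at its defect.

The first lemma is the usual high-moment bound for upper tails, cf.\ \cite{JOR}.

\begin{lemma}\label{mom}
Consider random codes whose words are independent, and identically distributed within each code. Assign a code to each of $k$ positions. Let $Y$ count the $k$-tuples of distinct indices whose words have a given property. Suppose that, whenever the words at some of the positions (possibly none or all) are fixed, the probability of the property times the product of the code sizes at the other positions is at most $\Lambda$. Then $\Pr(Y>8(kN+1)^k\Lambda)\le8^{-N}$ for every integer $N\ge1$.
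\end{lemma}

\begin{proof}
Fix fewer than $N$ tuples and their words. A further tuple can reuse their indices at a set $I$ of positions in at most $(kN)^{|I|}$ ways. The expected number of completions by new indices is at most $\Lambda$. Hence $\E Y^N\le((kN+1)^k\Lambda)^N$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{rough}
Let a $\lambda$-bit function take $k'\le k$ values on the defects in a given set, where $k\le2s$ is known. These values can be found in three stages with $(k/8+Ck')\lambda+O_s(1)$ tests.
\end{lemma}

\begin{proof}
Take $n=\lceil\lambda/8\rceil$ random maps $\{0,1\}^\lambda\to[k]\times[2^{16}]$. The probability that some $K$ strings have at most $k$ images under each map is at most $(2^{16}k+1)^{kn}2^{(\lambda-16n)K}$. This is less than $1$ for some $K=O_s(1)$; fix maps for which there are no such strings. For each map test the $k$ values of the first coordinate, and then the $2^{16}$ refinements of each positive value. Fewer than $K$ strings remain, and we test them individually.
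\end{proof}

\section{Hypergraph approach with incomplete separation}\label{Hyp}

We say that \emph{surplus $\sigma\in(0,1]$ is attainable in $p$ stages} if for every $\ell$ there is a $p$-stage procedure on $\{0,1\}^\ell$ which always ends with classes such that
\begin{equation}\label{sur}
(\text{number of tests})+\log|F|\le s\ell-\sigma m\ell+o(\ell).
\end{equation}

\begin{proposition}\label{finish}
If surplus $\sigma$ is attainable in $p$ stages, then $s\log t\,(1+o(1))$ tests suffice in $p+O(\log\log(4/\sigma))$ stages.
\end{proposition}

\subsection{Reading correlated data}

Reading the classes separately would waste what is known about their joint values. We therefore pass the values in encrypted form to one class, which reports them in compressed form.

\begin{lemma}\label{key}
Let two classes be single, and set aside a block of $\lceil5.5\lambda\rceil$ digits for each. In two stages and $10\lambda+o(\lambda)$ tests, the pair of blocks of the two defects can be confined to a known matching with at most $2^{\lambda+o(\lambda)}$ edges.
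\end{lemma}

\begin{proof}
Put $N=10\lambda$ and $w=1-2^{-1/2}$. Encode the blocks by independent random words of length $N$ and weight $\lfloor wN\rfloor$, and use these words as test columns. Two words with independent Bernoulli$(w)$ entries have a uniform union, and have the prescribed weights with probability $1/\poly(N)$. So our two words have a given union $y$ with probability at most $\poly(N)2^{-N}$. If one word is fixed, the probability is at most $\poly(N)2^{-(h(w)-w)N}$, and $h(w)-w>0.57$.

By Lemma~\ref{mom} there are codes such that, for every $y$, the bipartite graph of consistent pairs has at most $\poly(N)2^\lambda$ edges and degrees at most $\poly(N)$. Colour its vertices with $\poly(N)$ colours so that vertices with a common neighbour get different colours. Read the two colours. The edges between two colour classes form a matching.
\end{proof}

The number of the true edge is a function of either block. We call it the \emph{key}.

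\begin{lemma}\label{read}
Suppose classes are known. Let $f_1,\dots,f_s$ be $\lambda$-bit functions of an element, and let $P_1,\dots,P_s$ be sub-probability distributions on $(\{0,1\}^\lambda)^s$. Set aside $A=3s\lceil5.5\lambda\rceil$ digits. In $O(1)$ stages one can find, for every class, all joint values of $f_1,\dots,f_s$ and these digits on its defects. If $\ba$ is the defective tuple, the number of tests is at most
$$sA+\sum_{i=1}^s\log\frac1{P_i(f_i(a_1),\dots,f_i(a_s))}+Cms\lambda+o(\lambda).$$
\end{lemma}

\begin{proof}
If $m>s/2$, apply Lemma~\ref{rough} to the required data together with the class number. Otherwise assign a \emph{reporter} class to each $i\in[s]$, using every class at most twice. Divide the $A$ digits into $3s$ blocks.

\step{Exchange} For each $i$ and each class other than its reporter, run Lemma~\ref{key} on an unused block of this class and an unused block of the reporter. Then read on this class the bitwise sum of the key and $f_i$. This costs $11\lambda+o(\lambda)$ tests, the length of the two blocks. Read all remaining blocks directly. The total is at most $sA+o(\lambda)$. Values that are undefined because a class is multiple are given defaults.

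\step{Report} Each element of the reporter decrypts these messages with its own keys and appends its own value of $f_i$. This gives a vector in $(\{0,1\}^\lambda)^j$. For the defect of a single reporter, the vector is correct at all single classes.

Define a distribution on such vectors as follows. With probability $1/2$ it is uniform. Otherwise draw a tuple from $P_i$ (completed to a probability distribution), copy $j-m$ random distinct entries to random distinct classes, and fill the other $m$ places uniformly. Encode the vector with a Shannon code for this distribution. Read the length of the codeword, capped at $j\lambda+1$, and then the codeword. For a single reporter the length is at most $\log(1/P_i)+m\lambda+O_s(1)$. At most $2m$ indices $i$ have a multiple reporter, and they cost $O(ms\lambda)$ in total.

\step{Correction} The reports give the values of the $f_i$, hence the keys, hence the blocks. This yields a guess for the data of each class. For a single class the guess can be wrong only in exchanges with multiple classes, that is, in at most $6m$ values or blocks. So its data lie in a known set of size $O_s(1)2^{O(m\lambda)}$. On each class read the index in this set, with a special symbol for ``outside'', and also its bitwise complement. This takes $O(ms\lambda)+O_s(1)$ tests. It determines the data of a class unless the readings conflict or say ``outside'', in which case the class is multiple. Such classes contain at most $2m$ defects, and Lemma~\ref{rough} handles them with $O(ms\lambda)+O_s(1)$ tests.
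\end{proof}

\subsection{Increasing the surplus}

\begin{lemma}\label{amp}
If surplus $\sigma$ is attainable in $p$ stages, then surplus $c\sigma^{2/3}$ is attainable in $p+O(1)$ stages.
\end{lemma}

\begin{proof}
Let $\theta=c'\sigma^{2/3}$, where $c'$ is a small absolute constant. Put
$$N=\lfloor\ell/20\rfloor,\quad d=\lfloor\theta N/s\rfloor,\quad d'=\lfloor N\ln2/s\rfloor-d,\quad T=s(d+d').$$
For $y\subseteq[N]$ let $\varepsilon=\max(0,|y|/N-1/2)$. Let $u\subseteq y$ and $|u|\le k\le T$, and throw $T-k$ balls uniformly into $[N]$. We claim that
\begin{equation}\label{balls}
\Pr(u\cup\{\text{occupied places}\}=y)\le\poly(N)\,2^{-N+|u|+3k^2/N-\varepsilon^2N/3}.
\end{equation}
Indeed, give each place an independent Poisson number of balls with mean $\ln2-\tau$, where $\tau=\varepsilon/5$. Since $2-e^\tau\le e^{-\tau}$, the event then has probability at most $2^{-N+|u|}e^{-2\tau\varepsilon N+\tau k}$. A Poisson variable with mean $\Lambda$ equals $r$ with probability at least $e^{-(r-\Lambda)^2/\Lambda}/(3\sqrt{r+1})$. So the total number of balls is $T-k$ with probability at least $e^{-2(k-\tau N)^2/N}/\poly(N)$. Dividing gives \eqref{balls}.

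Take a \emph{symbol} of $\lambda_1=\lceil(1+6\theta)d\rceil$ digits and a \emph{filler} of $\lambda_2=6d'$ digits. Encode each symbol by $d$ random balls and each filler by $d'$ random balls. The test column of an element is the union of its two words.

Let us count the tuples with outcome $y$ that have $s-r$ distinct symbols and $s-r'$ distinct fillers. In Lemma~\ref{mom}, fix $i$ symbol words and $i'$ filler words. Then \eqref{balls} applies with $|u|\le id+i'd'$ and $k=(r+i)d+(r'+i')d'$, and
$$3k^2/N\le6\theta(r+i)d+5(r'+i')d'.$$
The free positions contribute the factor $2^{(s-r-i)\lambda_1+(s-r'-i')\lambda_2}$. Hence there are codes such that, for all $y$ and $r$, the number of tuples with outcome $y$ and $s-r$ distinct symbols is at most
\begin{equation}\label{count}
\poly(N)\,2^{s(\lambda_1+\lambda_2)-N-rd-\varepsilon^2N/3}.
\end{equation}
By the same lemma we may also require that at most $\poly(N)2^{\lambda_1}(1/2+\varepsilon)^d$ symbols have their word inside $y$. If $\varepsilon\le\sqrt\theta$, this list has at most $2^\lambda$ members, where $\lambda=9\sqrt\theta d+o(\ell)$.

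Now run the given procedure on $\lfloor\ell/2\rfloor$ digits. Run $s$ copies of the design above on disjoint further digits, at most $\ell/4$ in all. In a copy with $\varepsilon>\sqrt\theta$, the term $\varepsilon^2N/3$ in \eqref{count} is at least $sd/3$. For such a copy take $f_i=0$ and let $P_i$ be the point mass at zero. In any other copy let $f_i$ be the index of the symbol in the list. For a vector $v$ of $s$ symbols, $s-r(v)$ of them distinct, let $n_i(v)$ be the number of consistent tuples of the copy that have these symbols. By \eqref{count},
$$P_i(v)=n_i(v)\,2^{r(v)d+N-s(\lambda_1+\lambda_2)}/\poly(N)$$
is a sub-probability distribution. Apply Lemma~\ref{read}; as $s\lambda=O(\theta^{3/2}\ell)$, enough digits are left for it. Split the classes according to the values found, and let $m'$ be the new value of $m$.

Only $O_s(1)$ possibilities remain for the vectors $v$ and for the digits set aside. Among the tuples in $F$ take one that maximizes the product of the numbers $n_i(v)$. The number of tests depends only on the outcomes, so we may evaluate the bound of Lemma~\ref{read} at this tuple. It has $r(v)\ge m'$ in every copy with $\varepsilon\le\sqrt\theta$. Adding all contributions,
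$$(\text{number of tests})+\log|F|\le s\ell-\sigma m\ell/2+Cm\theta^{3/2}\ell-s\,m'd/3+o(\ell).$$
For small $c'$ the second term outweighs the third, and $sd/3=\theta\ell/60-o(\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{finish}]
After $O(\log\log(4/\sigma))$ applications of Lemma~\ref{amp} we may assume that $\sigma$ is an absolute constant. Run $s$ copies of the procedure in parallel, on $\lambda$ digits each, and let $F_1,\dots,F_s$ be their sets of consistent tuples. With $O_s(1)$ tests pass to the common refinement of their classes. If $U$ is the number of digits used so far, then
\begin{equation}\label{inv}
(\text{number of tests})+\sum_i\log|F_i|\le sU-xm+o(\lambda),
\end{equation}
where $x=\sigma s\lambda$.

To increase $x$, take $k$ new digits and read on each class their encoding by a constant-weight code of length $k+o(k)$. The weight of the outcome shows which classes contain more than one value. Apply Lemma~\ref{rough} to these classes and split them by value. If this creates $m_1$ additional classes, then at most $2m$ defects and $2m_1$ pairs (class, value) were involved. The whole step costs at most $(j+m/4+Cm_1)k+o(k)$ tests. So for $k=\lfloor x/C\rfloor$, inequality \eqref{inv} persists with $U+k$, $m-m_1$ and $x+3k/4$.

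After $O(1)$ such steps $xm$ covers the term $Cms\lambda$ of Lemma~\ref{read}. Apply that lemma with $f_i$ the digits of the $i$-th copy and $P_i$ uniform on $F_i$. All $U+A$ digits of all defects are now known, after at most $s(U+A)+o(\lambda)$ tests. Choose the least $\lambda$ for which $U+A\ge\log t$.
\end{proof}

\section{Isolating points without wasting tests}\label{Iso}

Put $X=\lceil4\log s\rceil+12$. Let $b\ge\log X$ be an integer larger than a suitable absolute constant. This section works in an idealized model, which Section~\ref{Opt} transfers to strings.

\subsection{The Poisson model}

There are $n\to\infty$ cells and $s$ \emph{owners}. Each owner independently puts a Poisson number of \emph{points}, with mean $(\ln2)/s$, into each cell. Before a stage, every point may independently receive a new random \emph{mark}. The law of the mark may depend on the cell, the earlier marks of the point and the outcomes so far, but not on the owner. Thus the owners of the points are uniform and independent of each other and of everything else. A \emph{region} is a set of possible cells and marks. Its test is positive if it contains a point.

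Probabilities are conditional on the outcomes so far. A stage is \emph{fair} if its outcome vector is uniform. A region is an \emph{$x$-host} if the outcomes imply that it is nonempty and its number $r$ of points satisfies
\begin{equation}\label{host}
\Pr(r=i)\le2^{-x(i-1)},\qquad i\ge2.
\end{equation}
Our aim is to obtain many independent $X$-hosts by fair stages.

We work in the worst case, so we must be able to force a fixed fraction of positive outcomes in certain \emph{controlled} stages. In such a stage, with $T$ tests, we designate for each test some points whose new marks decide whether they enter it. Let $H_i$ be the number of designated points that enter test $i$, and let $\bar H_i$ be its expectation given the points and their earlier marks. The \emph{rule} of the stage is the event that every owner contributes to $\sum H_i$ at least its contribution to $\sum\bar H_i$, minus one.

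The very first stage tests the $n$ cells. It is fair, and it is controlled as follows: $H_i$ is the number of points in cell $i$, $\bar H_i=\ln2$, and the rule is that every owner has exactly $\lfloor n\ln2/s\rfloor$ points. In this section we never condition on the rules.

\begin{lemma}\label{force}
Suppose that {\rm(a)} there are independent events of probability at least $4/5$, the $i$-th of which implies $\bar H_i\ge1/4$, and {\rm(b)} $\E\exp(600\sum_{i\in I}H_i)\le C^{|I|}$ for every set $I$ of tests. Then, for a constant $\delta>0$ depending only on $C$, the probability that the rule holds and fewer than $\delta T$ tests are positive is at most $2^{-2T+O_s(1)}$.
\end{lemma}

\begin{proof}
Fewer than $T/50$ of the events in (a) occur with probability at most $2^{h(0.02)T}5^{-0.98T}\le2^{-2T}$. Otherwise the rule gives $\sum_{i\in I}H_i\ge T/200-s$ for the set $I$ of positive tests. By (b) and a union bound, this holds for some $I$ with $|I|<\delta T$ with probability at most $2^TC^{\delta T}e^{-3T+600s}$. Take $\delta$ with $C^\delta\le e^3/8$.
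\end{proof}

If fewer than $\delta T$ tests of a controlled stage are positive, the procedure \emph{stops}.

We check (b) here for all later uses. It is clear in the first stage. Later, the designated points lie in regions that are independent and satisfy \eqref{host} with $x\ge1000$ (for the parties defined below, conditionally on their variables). With one exception, a test has at most two such regions and a region serves at most $x/1000$ tests. A region serving $k\ge1$ tests of $I$ then contributes a factor at most $\E e^{600kr}\le2e^{600k}$. In the exceptional case a test has $M$ regions of its own, whose points enter it with probability at most $1/M$. Each region then contributes at most $\E(1+e^{600}/M)^r\le e^{C/M}$. So $\delta$ is an absolute constant.

\subsection{Narrowing a host}

\begin{lemma}\label{narrow}
Let $f$ be a function of the marks of a point, $\mathcal J$ a set of at most $2^D$ values, and $x'\ge1000$. Suppose that a region satisfies:
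\begin{enumerate}
\item[\rm(i)] $\Pr(r\ne1)\le2^{-D-9}$;
\item[\rm(ii)] with probability at least $0.95$ it has just one point, and this point has $f\in\mathcal J$;
\item[\rm(iii)] for $J\in\mathcal J$ and $i\ge2$, it has at least $i$ points with $f=J$ with probability at most $2^{-D-6-x'(i-1)}$.
\end{enumerate}
Given independent regions of this kind, two fair stages either stop or turn at least a fraction $\delta$ of them into independent $x'$-hosts.
\end{lemma}

\begin{proof}
\textbf{First stage:} Let $k=D+5$ and $P(J)=\Pr(r=1,f=J)$. Divide $\{0,1\}^k$ among the values $J\in\mathcal J$, giving $J$ at most $2^kP(J)/0.9$ strings. This is possible because $2^k\cdot0.95/0.9-2^D\ge2^k$. A point with $f=J$ is marked with each string of $J$ with probability $0.9\cdot2^{-k}/P(J)$. In all other cases its string is drawn from a distribution $\rho$. We test the $k$ bits.

The outcome has law $0.9\,\mathcal U+\gamma\rho+R(\rho)$. Here $\mathcal U$ is uniform, $\gamma=\Pr(r=1)-0.9>0$, and $R(\rho)$ is the contribution of $r\ne1$, which is continuous in $\rho$ and has mass less than $0.1\cdot2^{-k}$. So $\rho\mapsto(0.1\,\mathcal U-R(\rho))/\gamma$ maps distributions to distributions. By Brouwer's theorem it has a fixed point, and this choice makes the stage fair. Every outcome belongs to some $J$. Given the outcome, the subregion $V=\{f=J\}$ is nonempty with probability at least $0.9$.

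\step{Second stage} Each point of $V$ tosses a coin, and we test the points with heads. The bias is chosen to make the test fair. The two stages multiply probabilities by at most $2^{D+6}$. So by (iii), $V$ satisfies \eqref{host} with $x'$, and a positive test gives an $x'$-host. The expected number of points in $V$ is at most $2$, so heads has probability at least $1/4$. Thus (a) holds, and we let this stage be controlled.
\end{proof}

Put $x_0=C_0b^2$, where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{base}
In $O(\log b)$ fair stages we either stop or obtain $n\,b^{-O(1)}$ independent $x_0$-hosts.
\end{lemma}

\begin{proof}
The first stage leaves at least $\delta n$ positive cells. Each has a Poisson number of points with parameter $\Lambda\le\ln2$, conditioned to be positive. Give these points coins, with the bias for which the test of heads is fair; this bias lies in $[1/4,1/2]$. Keep the heads if the test is positive and the tails otherwise. The result is a region of the same kind with parameter at most $3\Lambda/4$. Since $\Pr(r=i)\le\Lambda^{i-1}$, we have $1000$-hosts after $O(1)$ stages.

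Given an $x$-host, mark its points with uniform strings $f$ of $D=\lfloor x/4\rfloor$ bits. At least $i$ points get a given string with probability at most
$$\sum_{r\ge i}\binom ri2^{-x(r-1)-Di}\le2^{-D-6-(x+D-7)(i-1)} .$$
Lemma~\ref{narrow} replaces $x$ by $x+D-7\ge1.2x$. Repeat this $O(\log b)$ times.
\end{proof}

\subsection{Parties and shared keys}

A \emph{variable} of a host is the disjunction, over its points, of one bit of their marks. Any disjunction of variables can be tested. A \emph{party} is an $x_0$-host from Lemma~\ref{base} that from now on enters tests only through its variables. The next lemma shows that a party can perform slightly noisy private computations with exactly prescribed laws, although it may contain several points.

\begin{lemma}\label{party}
A party can repeatedly be given a new vector of variables, drawn from any prescribed law $K(\cdot\mid\beta)$ depending on its old variables $\beta$ and on the outcomes, independently of everything outside the party. The only condition is that the product of the least entries of all kernels $K$ used for the party is at least $2^{-x_0/4}$. A point whose own old bits are $\beta$ receives new bits whose law is within total variation $2^{-x_0/2}$ of $K(\cdot\mid\beta)$. Given all variables, the parties are independent $(x_0/2)$-hosts.
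\end{lemma}

\begin{proof}
Use induction, and fix the outcomes so far, which fixes the earlier kernels. These kernels give every $\beta$ probability at least $2^{-x_0/4}$. The tests see the party only through $\beta$. So, given $\beta$, its points are independent of everything else and $\Pr(r=i\mid\beta)\le2^{x_0/4-x_0(i-1)}$. In particular $p_\beta=\Pr(r=1\mid\beta)\ge1-2^{-x_0/2}$.

Mark the points using a kernel $K'$. Given $\beta$, the new variables have law $p_\beta K'(\cdot\mid\beta)+R_\beta(K')$, where $R_\beta$ is continuous and has mass $1-p_\beta\le\min K$. The map $K'\mapsto\big((K(\cdot\mid\beta)-R_\beta(K'))/p_\beta\big)_\beta$ takes kernels to kernels. A Brouwer fixed point has the required properties.
\end{proof}

Put $Q=2^b$, $B=\lceil4Q/\delta\rceil$ and $\eta=2^{-4b}$. A \emph{chain} is a sequence of $B+1$ parties in which parties $i$ and $i+1$ hold vectors of variables $\kappa_i$ and $\kappa_i'$ in $\F_2^{b+1}$. We require that the $\kappa_i$ are uniform, that each error $\kappa_i+\kappa_i'$ is nonzero with probability at most $5(b+1)\eta$, and that all the $\kappa_i$ and all errors, over all chains, are independent.

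\begin{lemma}\label{chain}
From $n'\to\infty$ parties, two fair stages either stop or produce $cn'/B$ disjoint chains.
\end{lemma}

\begin{proof}
We first describe one \emph{attempt} of two parties to share a bit.

\step{First stage} Each party creates an independent variable $\alpha$ with $\Pr(\alpha=0)=2^{-1/2}$, and we test their disjunction. If it is positive, then $(1,0)$ and $(0,1)$ have probability $\sqrt2-1$ each, and $(1,1)$ has probability less than $1/5$.

\step{Second stage} After a positive test, each party creates a variable that equals $1$ with probability $\eta$ if $\alpha=1$ and with probability $\gamma$ if $\alpha=0$. We test their disjunction, choosing $\gamma\approx0.6$ to make it fair. The attempt succeeds if this test is positive too.

After a success, $(1,1)$ has probability at most $\eta$, and $(1,0)$ and $(0,1)$ are still equally likely. The first party copies $\alpha$ and the second copies $1-\alpha$ into a new variable. They flip the two values with probabilities in $[\eta/2,2\eta]$, chosen to make each new variable exactly uniform. The two bits differ with probability at most $5\eta$. Since both are uniform, their sum is independent of the first one.

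Different attempts use independent variables, so both stages satisfy (a), and we let them be controlled. Unless we stop, at least a fraction $\delta^2$ of the attempts succeed.

Regular graphs of any given degree at least $3$ and arbitrarily large girth exist \cite{ES}. Place the parties on disjoint copies of a graph of degree $\lceil10/\delta^2\rceil$ and girth greater than $B+1$. Make $\lceil2(b+1)/\delta^2\rceil$ attempts on each edge. At least a fraction $\delta^2/2$ of the edges, hence at least $2n'$ edges, have $b+1$ successes. While more than $n'$ of these edges remain, they contain a cycle, and so a path on $B+1$ vertices. Take this path as a chain and delete its vertices, which removes $O(B)$ edges.
\end{proof}

Here and below each party uses $O(b)$ kernels, all with entries at least $2^{-O(b)}$, and serves $O(b)$ tests in a stage. Thus Lemma~\ref{party} and our verification of (b) apply if $C_0$ is large.

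\subsection{Multiplying the exponent by a large factor}

\begin{proposition}\label{boost}
Let $x_0\le x\le X$ and $D=\lfloor x/20\rfloor$. Take independent $x$-hosts, called targets, and $D$ chains for each, the chains being independent of the targets. Six fair stages either stop or turn at least a constant fraction of the targets into independent $(cbx)$-hosts.
\end{proposition}

\begin{proof}
Consider one target. The first $B$ parties of each of its chains are called \emph{rows}, so there are $M=DB\le2^{3b}$ rows. Put $\vartheta=e^{-1/(8M)}$. Let $G_k$ be the law of a random set that omits each row independently with probability $\vartheta^k$, and let
$$\mu=\sum_{k\ge D}2^{D-k-1}G_k .$$
We write $\vee$ for the law of a union of independent sets, so $G_k\vee G_l=G_{k+l}$. Inequalities between laws are pointwise.

Each point of the target will be marked with a set of rows, its \emph{word}. We want the union $u$ of these words to have law exactly $\mu$. We have
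$$\mu\vee\mu\le2^D\sum_{k\ge D}k\,2^{D-k-1}G_k\le2^{D+1}M^2\mu\le2^{x/10}\mu .$$
The middle inequality holds because the terms of the sum with $k>M^2$ have total mass at most $2^{-M^2/2}$, whereas $\mu\ge G_D/2\ge(16M)^{-M}/2$. Let $\pi_r$ be the probability that the target has $r$ points. For any law $\nu\le2\mu$ it follows that
\begin{equation}\label{dom}
\sum_{r\ge2}\pi_r\nu^{\vee r}\le\sum_{r\ge2}2^r2^{-0.9x(r-1)}\mu\le2^{-x/2}\mu .
\end{equation}
Thus $\nu\mapsto(\mu-\sum_{r\ge2}\pi_r\nu^{\vee r})/\pi_1$ maps the set of permutation-invariant laws $\nu\le2\mu$ continuously into itself. We draw the words from a fixed point $\nu$. Then $u$ has law $\mu$, and for every set $S$ of rows
\begin{equation}\label{ulaw}
\Pr(u\cap S=\emptyset)=\frac{\vartheta^{D|S|}}{2-\vartheta^{|S|}}.
\end{equation}

\step{First stage} Each row $i$ creates a variable $w_i$ that equals $1$ with probability $\gamma=1-2^{-1/M}$. We test $\bigvee_iw_i$. The test is fair and satisfies (a). The stage is controlled (this is the exceptional case for (b)), and we keep the targets whose test is positive.

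\step{Second stage} Put $q=\vartheta^{-D}/2$. Each row creates a variable $z_i$ with
$$\Pr(z_i=0\mid w_i=0)=q\vartheta,\qquad\Pr(z_i=0\mid w_i=1)=q\vartheta+q(1-\vartheta)/\gamma .$$
Both numbers lie in $[1/3,2/3]$. Without the conditioning on the first stage, the $z_i$ would be independent with $\Pr(z_i=0)=q$. With it,
$$\Pr(z_i=0\text{ for all }i\in S)=2q^{|S|}-(q\vartheta)^{|S|}=q^{|S|}(2-\vartheta^{|S|}).$$
For each row we test whether $z_i=1$ or $i\in u$. Let $y$ be the set of positive rows. By \eqref{ulaw}, $\Pr(y\cap S=\emptyset)=2^{-|S|}$ for all $S$, so the stage is fair. It is controlled, with the points of the rows designated.

Unless we stop, at least a fraction $\delta/2$ of the targets have at least $\delta D/4$ \emph{good} chains, that is, chains with at least $Q$ positive rows. We keep these targets and use only their good chains. In each good chain, label $Q$ positive rows bijectively by $\F_2^b$. A \emph{hole} is a labelled row with $z_i=0$. Every hole belongs to $u$.

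\step{Third stage} In a good chain let $g_i=(1,\text{label of }i)\in\F_2^{b+1}$ if row $i$ is a hole, and $g_i=0$ otherwise. Row $i$ creates the vector of variables
$$\kappa_i+\kappa_{i-1}'+g_i+\epsilon_i\qquad(\kappa_0'=0),$$
where $\epsilon_i$ is uniform with probability $\eta$ and zero otherwise. We test all coordinates of these $B$ vectors. When the errors, the $\epsilon_i$ and the $g_i$ are fixed, the vectors are a bijective image of $(\kappa_1,\dots,\kappa_B)$. So the outcomes are uniform and independent of the errors, the $\epsilon_i$, the words and $(w,z)$. By adding $\kappa_B'$ to the sum of the vectors, the last party of the chain can compute $\sum_ig_i+Z$. Here $Z$ is the sum of all errors and all $\epsilon_i$, and $\Pr(Z\ne0)\le2^{-b-4}$.

\step{Fourth stage} The last party adds independent noise $Z'$ such that $Z+Z'$ has the law $\zeta$ of a vector that is zero with probability $1/2$ and uniform otherwise. Such $Z'$ exists. Its nontrivial Fourier coefficients must be $1/(2\E\chi(Z))$, and these are within $2^{-b-3}$ of $1/2$. So its probabilities are within $2^{-b-3}$ of $\zeta\ge2^{-b-2}$.

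If the first coordinate of $\sum_ig_i+Z+Z'$ is $1$, the party creates variables equal to the other $b$ coordinates. Otherwise it creates $b$ uniform variables. We test these variables, and call the row with the resulting label \emph{announced}.

If the number of holes is even, the announced label is uniform. If it is odd, the label is the sum of the labels of the holes with probability $1/2$ and uniform otherwise. A sum of an odd number of labels commutes with translations of $\F_2^b$. Given $y$, the law of the words and of $(w,z)$ is invariant under permutations of the positive rows. Hence the joint law of words and announced rows is invariant under translating the labels, separately in each good chain. These translations act transitively on the announcements. Therefore the stage is fair, and \emph{every translation-invariant event is independent of the announcements}.

\step{Fifth and sixth stages} For a point of the target, let $f$ be the set of chains whose announced row lies in its word. Let $\mathcal J$ consist of the sets of at least $d=\lceil c_1D\rceil$ chains, where $c_1$ is a small constant. We verify the conditions of Lemma~\ref{narrow} with $x'=bd$, for every history of a target that was kept.

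(i) The outcomes depend on the target only through $u$. By \eqref{dom}, $\Pr(r\ge2\mid u)\le2^{-x/2}\le2^{-D-9}$ for every $u$.

(ii) Regard $u$ as drawn from $G_{D+K}$, where $\Pr(K=k)=2^{-k-1}$. Given $K\ge k$, the set $y$ is the union of a uniform set and an independent sample from $G_k$. So each value of $y$ has probability at most $2^{-M}(2-\vartheta^k)^M\le2^{-M}e^{k/8}$. Consequently $\Pr(K\ge D\mid y)\le(e^{1/8}/2)^D$.

Given $y$, $w$ and a value $K<D$, the labelled rows are holes independently, with probabilities between $c/Q$ and $C/Q$. So, independently and with probability bounded below by a constant, each good chain has exactly one hole and announces it. For small $c_1$, Chernoff's bound shows that at least $d$ announced rows lie in $u$ with probability at least $0.96$, given $y$. This event is translation-invariant, so the bound also holds given the announcements. Together with (i), this proves (ii).

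(iii) If $i$ points have the same value $f\in\mathcal J$, then some $i$ words have $d$ rows in common. Call the latter event $\mathcal E_i$. It is translation-invariant, so it is enough to bound $\Pr(\mathcal E_i\mid y)$. Since $q\ge1/2$,
$$2^M\Pr(y\mid u)\le2^{M+1}q^{M-|u|}\le2e^{D/8}2^{|u|}.$$
Under $G_k$ a row is present with probability at most $k/(8M)$. Using $\nu\le2\mu$ and $(k/4)^l\le l!\,e^{k/4}$, we get for a word $\omega$ and a fixed set $S$ of $l\ge0$ rows
$$\E\big[2^{|\omega|}\mathbf 1_{S\subseteq\omega}\big]\le\sum_{k\ge D}2^{D-k}\Big(\frac k{4M}\Big)^le^{k/8}\le2^D\,\frac{l!}{M^l}.$$
Now $2^{|u|}$ is at most the product of the numbers $2^{|\omega|}$. Summing over the choice of $i$ points and $d$ rows,
$$\Pr(\mathcal E_i\mid y)\le2e^{D/8}\sum_{r\ge i}\pi_r\binom ri\binom Md2^{Dr}\Big(\frac{d!}{M^d}\Big)^i\le2^{3D-x}\Big(\frac dM\Big)^{d(i-1)}\le2^{-D-6-bd(i-1)}.$$

Different targets use independent keys and variables, so they remain independent. Lemma~\ref{narrow} completes the proof, since $bd\ge cbx$.
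\end{proof}

\section{Optimal searching of $s$ defects}\label{Opt}

\begin{proposition}\label{start}
For $b$ and $X$ as in Section~\ref{Iso}, surplus $2^{-O(b)}$ is attainable in $O(\log b+\log X/\log b)$ stages.
\end{proposition}

\begin{proof}
\textbf{Producing hosts:} Apply Lemma~\ref{base}. Use a fraction $2^{-5b}$ of its hosts as targets, and divide the others into $b$ equal stocks of parties. Apply Lemma~\ref{chain} and Proposition~\ref{boost} repeatedly, with a new stock each time, until the targets are $X$-hosts. Each round multiplies $x$ by $cb\ge\sqrt b$, so at most $1+2\log X/\log b\le b$ rounds are needed. Since $DB\le2^{3b}$, there are enough chains. Every controlled stage has at least $n2^{-O(b)}$ tests. Unless we stop, we obtain $n2^{-O(b)}$ independent $X$-hosts.

\step{Passing to strings} Each element will have its own marked points, and it belongs to a pool if it has a point in the tested region. The entries of $\ba$ play the role of the owners. Each random step of an owner (placing its points, marking them, and the selection described below) is generated from a new block of digits, as follows.

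Let $P$ be the law of the step, given the outcomes and the earlier steps of this owner. If the step has a rule, condition $P$ on the owner's part of it. This event has probability at least $1/\poly(n)$. In the first stage this follows from Stirling's formula. Later it holds because an integer variable with values in $[0,K]$, $K\ge1$, is at least its mean minus one with probability at least $1/K$.

If $P$ has at most $2^k$ values, use $k$ digits and assign at most $\lfloor2^{k+1}P(v)\rfloor$ strings to each value $v$. These numbers sum to at least $2^k$, so all strings can be assigned, and the resulting law is at most $2P$. There are $O(b)$ steps. An element has at most $n/s$ points, and $2^{O(b)}$ digits per point suffice for each step; for the first step this uses $\log s\le2^b$. Thus $\ell$ digits allow $n=s\ell2^{-O(b)}$.

For a history of outcomes, let $\Pi$ be the probability in the Poisson model that this history occurs and all rules hold. Comparing with a uniformly random tuple of strings, we get
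\begin{equation}\label{transfer}
|F|\le\poly(n)\,2^{s\ell}\,\Pi .
\end{equation}
After $N$ fair tests we have $\Pi\le2^{-N}$. If we stop in a stage with $T$ tests, Lemma~\ref{force} improves this to $\Pi\le2^{-N-T+O_s(1)}$. Since $T\ge s\ell2^{-O(b)}$, inequality \eqref{sur} then holds with one class.

Suppose that we do not stop. Put $k=\lfloor(\log n)/(4s)\rfloor$ and $W=2sk$. Arrange the $X$-hosts in $2L$ \emph{windows} of $W$ hosts each, so that $LW\ge n2^{-O(b)}$. Factors $\poly(W)$ per window amount to $2^{o(n)}$ in total. Testing all colours of a colouring with $2^W\le\sqrt n$ colours costs $o(n)$ tests. At most three more stages are needed.

\step{First stage} For each of the first $L$ windows, test the elements that have points in at least $W/(s-1)$ of its hosts. This takes $o(n)$ tests. If some test is negative, colour every element by the set of hosts of that window in which it has points, and test the colours. All hosts are occupied, so $s$ colours are positive. Then $m=0$, and \eqref{sur} follows from \eqref{transfer}.

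A given owner has a point in a given host with probability at most $(1+2^{1-X})/s\le1/(s-1)-1/(2s^2)$. By Hoeffding's inequality, all $L$ tests are positive with probability at most
\begin{equation}\label{small}
2^{-LW/(2s^4)+o(n)} .
\end{equation}
In this case we continue with the other $L$ windows, which are independent of the first ones.

\step{Second stage} In each of these windows, every element selects $k$ of the hosts in which it has points, uniformly at random, or all of them if there are fewer. For each host we test whether it is selected. We bound the probability of a given outcome in one window with $W/2-\Delta$ positive tests, where necessarily $\Delta\ge0$.

Condition on the set of hosts with more than one point and on their points and owners. Suppose there are $a$ such hosts, with $a^*\ge2a$ points in total. The other $W-a$ hosts are exchangeable. Let $N_i$ of them belong to owner $i$, and let the given outcome make $g$ of them positive. Then $W/2-\Delta-a\le g\le W/2-\Delta$, and $h(z)\ge2\min(z,1-z)$ gives
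$$\binom{W-a}g\ge\frac{2^{W-2\Delta-2a}}{W+1}.$$
If exactly $g$ of these hosts are selected, then $\sum_i(k-N_i)_+\ge\Delta-a^*$. Since $2(1-e^{-3/2})>3/2$,
$$\E\exp\Big(\frac32\sum_i(k-N_i)_+\Big)\le\sum_{I\subseteq[s]}\exp\Big(\frac32k|I|-(W-a)\frac{|I|}s(1-e^{-3/2})\Big)\le2^se^a.$$
So the outcome has conditional probability at most
$$(W+1)\,2^{s-W+2\Delta+2a}\,e^{a-\frac32(\Delta-a^*)}\le(W+1)\,2^{s-W-\Delta/7+4a^*}.$$
By \eqref{host}, $\E2^{4a^*}\le(1+2^{9-X})^W\le2^{W/(4s^4)}$. Over the $L$ windows, this loss is covered by \eqref{small}. If $N$ is the number of all tests so far and $\Delta$ is the least value among these windows, then
$$\Pi\le2^{-N-L\Delta/7+o(n)}.$$

\step{Third stage} In a window with the least $\Delta$, colour every element by its selected set and test the colours. The positive colours are our classes. Each covers at most $k$ hosts, so $jk\ge sk-\Delta$, that is, $\Delta\ge mk$. Hence $L\Delta/7\ge mLW/(14s)\ge2^{-O(b)}m\ell$, and \eqref{transfer} gives \eqref{sur}.
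\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $b$ be the larger of $\lceil2^{\sqrt{\log X}}\rceil$ and a large absolute constant; then $b\ge\log X$. Propositions~\ref{start} and~\ref{finish} give $s\log t\,(1+o(1))$ tests in
$$p_0=O\Big(\log b+\frac{\log X}{\log b}\Big)=O\big(\sqrt{\log\log4s}\,\big)$$
stages. This matches the counting bound.

To make the strategy efficient we use layers, as in \cite{DVPS}. For large $t$ let $q=\lfloor\sqrt{\log\log\log t}\rfloor$, and write the elements as $q$-ary words of length $n=\lceil\log_qt\rceil$. An optimal $p_0$-stage strategy for $q$ elements is found by exhaustive search in time $2^{O_s(2^q)}\le\poly(\log t)$. Run it on all $n$ coordinates in parallel. This takes $nN_{p_0}(q,s)=s\log t\,(1+o(1))$ tests and leaves at most $s$ symbols in each coordinate. The remaining elements are thus described by words in $[s]^n$.

Encode these words by a code of length $O_s(n)$, alphabet size $O_s(1)$ and relative distance greater than $1-1/s^2$. Such a code is built in polynomial time by concatenating a Reed--Solomon code with a greedily chosen inner code \cite{Fo}. Some position of the code separates all the defects. Test every symbol in every position, and take a position with the most positive symbols. Its classes are single, and we read the word of each. These two additional stages use $O_s(n)=o(\log t)$ tests.
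\end{proof}

\begin{thebibliography}{99}
\bibitem{DH} D.-Z. Du, F. K. Hwang, \emph{Combinatorial Group Testing and Its Applications}, 2nd ed., World Scientific, 2000.
\bibitem{DR} A. G. D'yachkov, V. V. Rykov, Bounds on the length of disjunctive codes, \emph{Probl. Inf. Transm.} 18 (1982), 166--171.
\bibitem{R} A. M. Rashad, Random coding bounds on the rate for list-decoding superimposed codes, \emph{Probl. Control Inform. Theory} 19 (1990), 141--149.
\bibitem{BGV} A. De Bonis, L. Gasieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, \emph{SIAM J. Comput.} 34 (2005), 1253--1270.
\bibitem{DVPS14} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, Bounds on the rate of disjunctive codes, \emph{Probl. Inf. Transm.} 50 (2014), 27--56.
\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, On a hypergraph approach to multistage group testing problems, \emph{Proc. ACCT 2016}, 145--150; arXiv:1607.00511.
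\bibitem{DVPS2} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, On a hypergraph approach to multistage group testing problems, \emph{Proc. IEEE ISIT 2016}; arXiv:1601.06704.
\bibitem{V19} I. Vorobyev, A new algorithm for two-stage group testing, \emph{Proc. IEEE ISIT 2019}, 101--105; arXiv:1901.06740.
\bibitem{V20} I. Vorobyev, Optimal multistage group testing algorithm for 3 defectives, arXiv:2001.08005, 2020.
\bibitem{DS} P. Damaschke, A. Sheikh Muhammad, Randomized group testing both query-optimal and minimal adaptive, \emph{Proc. SOFSEM 2012}.
\bibitem{M} U. M. Maurer, Secret key agreement by public discussion from common information, \emph{IEEE Trans. Inform. Theory} 39 (1993), 733--742.
\bibitem{Ch} D. Chaum, The dining cryptographers problem: unconditional sender and recipient untraceability, \emph{J. Cryptology} 1 (1988), 65--75.
\bibitem{JOR} S. Janson, K. Oleszkiewicz, A. Ruci\'nski, Upper tails for subgraph counts in random graphs, \emph{Israel J. Math.} 142 (2004), 61--92.
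\bibitem{ES} P. Erd\H{o}s, H. Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl, \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12 (1963), 251--257.
\bibitem{Fo} G. D. Forney, \emph{Concatenated Codes}, MIT Press, 1966.
\end{thebibliography}

\end{document}
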